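\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\Large On the Joint Null Distribution of Normal Sample Correlations over a Graph of Pairs}

\vspace{20pt}

{\small
\noindent{\bf Abstract.}
Take $n$ independent observations of a $p$-dimensional normal vector with independent components, and record the sample correlations of the pairs joined in a given graph $G$. Many tests of complete independence are calibrated as if these correlations, or their squares, were jointly independent. We find the asymptotic error of this approximation in total variation for every sequence of graphs whose maximum degree $d$ satisfies $d\log^8(np)=o(n)$. It equals $2\Phi(\sqrt{\Lambda}/2)-1+o(1)$, where $\Lambda$ is the sum of $N^{2-|\gamma|}$ over all cycles $\gamma$ of $G$. Here $N=n-1$ for the correlations and $N=(n-2)(n+1)/2$ for their squares. The same number $\Lambda$ gives the largest actual size of a test calibrated under independence. For the squares, the formula can fail when $d$ is of order $n$. For the correlations themselves we also prove an explicit bound on the relative entropy, valid for every $p$ whenever $n\ge 2d+5$.
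}

\section{Introduction}

When a data set has many more variables than observations, dependence is usually sought through pairwise statistics. Sometimes all pairs of variables are examined. Often the pairs are prescribed by the problem, as with adjacent pixels of an image, nearby markers on a chromosome, or genes linked in a known network. In either case a large number of sample correlations must be combined into one decision, and this calls for their joint distribution.

Let $\mathbf{x}_l=(x_{l1},\dots,x_{lp})'$, $1\le l\le n$, be a random sample from a nonsingular $p$-dimensional normal distribution with correlation matrix $\mathbf{\Gamma}$. The hypothesis of complete independence is
\begin{equation}\label{null}
H_0:\ \mathbf{\Gamma}=\mathbf{I}_p .
\end{equation}
Write $r_{ij}$ for Pearson's sample correlation between components $i$ and $j$. Under \eqref{null} the $r_{ij}$, $i<j$, are pairwise independent, but they are not jointly independent when $p\ge3$.

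Schott (2005) tests \eqref{null} with $\sum_{i<j}r_{ij}^2$, and Mao (2014) with $\sum_{i<j}r_{ij}^2/(1-r_{ij}^2)$. Chang and Qi (2017) prove that both statistics, after a linear change, are approximately chi-square with $p(p-1)/2$ degrees of freedom as $n\to\infty$, uniformly in $p$. This is the answer one would get from independent summands. The same agreement holds, under growth conditions on $p$, for the largest correlation (Jiang, 2004) and for the few largest (Zhao and Ma, 2026; Arenaza, Samengo and Risau-Gusman, 2026). Each statistic has needed its own proof. The question behind all of them is when the correlations may be treated as independent for \emph{every} statistic at once, and how large the error is otherwise. This is a question about total variation distance.

The corresponding question for the entries of a Wishart matrix has been studied closely. Jiang and Li (2015) and Bubeck, Ding, Eldan and R\'acz (2016) show that the entries are asymptotically independent when $p^3=o(n)$, and R\'acz and Richey (2019) compute the limiting distance when $p^3/n$ converges. For a related model on the hypercube, Bangachev and Bresler (2023) show that the threshold changes when only an even function of each inner product is seen. The closest earlier work is by Brennan, Bresler and Huang (2021), who keep the Wishart entries indexed by a graph. They give conditions for convergence to independent normal variables in terms of the numbers of triangles, $4$-cycles and several other small subgraphs, and these conditions are sharp for a large family of graphs. Their convergence theorem requires $o(n^2)$ edges, and longer cycles play no role in it.

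In this paper we treat both the correlations and their squares, on any graph whose maximum degree $d$ satisfies $d\log^8(np)=o(n)$. The number of variables may grow faster than every power of $n$. We show that the distance from joint independence is asymptotically an explicit function of a single weighted count of the cycles of all lengths. This gives a necessary and sufficient condition for joint independence within this class of graphs, and the size of the error when the condition fails.

The main step is a bound on the relative entropy with the sharp leading constant. It starts from the chain rule, as in Bubeck and Ganguly (2018) and Brennan, Bresler and Nagaraj (2020), and then follows the information about one variable along self-avoiding walks. The bookkeeping resembles that of Weitz (2006), and Liu, Mohanty, Schramm and Yang (2022) propagate conditional laws on the sphere for sparse geometric graphs. Bounds on information by paths also appear in Polyanskiy and Wu (2020) and Abbe and Boix-Adser\`a (2020). Those bounds rely on noise on the edges, which is absent here. The description of a likelihood ratio through cycles follows Janson (1995) and Banerjee (2018).

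Section~\ref{main} states the theorems, section~\ref{examples} works them out for some common graphs, and section~\ref{proofs} contains the proofs.

\section{Main Results}\label{main}

We give three theorems. The first bounds the relative entropy, the second gives the limiting distance, and the third shows that a restriction on the degrees is needed.

Let $G=G_n$ be a nonrandom simple graph on $\{1,\dots,p\}$, $p=p_n$, with maximum degree $d=d_n\ge1$. For $k=1,2$, let $\mu_k$ be the joint law of $(r_{ij}^k)_{ij\in G}$ under \eqref{null}, and let $\nu_k$ be the product of its marginals. One-sided pairwise $p$-values correspond to $k=1$ and two-sided ones to $k=2$. Put
\begin{equation}\label{Lambda}
\Lambda_k=\sum_{\gamma}N_k^{\,2-|\gamma|},\qquad N_1=n-1,\qquad N_2=\frac{(n-2)(n+1)}2 .
\end{equation}
The sum runs over the cycles $\gamma$ of $G$, each counted once as a subgraph, and $|\gamma|$ is the length. We write $D(\cdot\|\cdot)$ for relative entropy, $\tv(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, and $\Phi$ for the standard normal distribution function. The limit theorems assume
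\begin{equation}\label{degree}
\frac{d\,\log^8(np)}{n}\to0\quad\mbox{as }n\to\infty .
\end{equation}

Part (i) of the first theorem is a finite-sample inequality in which $p$ does not appear.

\begin{theorem}\label{entropy}
Assume \eqref{null}.

\noindent (i) For every $p$ and every graph $G$ with $n\ge 2d+5$,
\begin{equation}\label{explicit}
D(\mu_1\|\nu_1)\le\frac12\sum_\gamma (n-d-4)^{2-|\gamma|}\Big(1+\frac{d\,|\gamma|}{n-2d-4}\Big).
\end{equation}
(ii) If \eqref{degree} holds, then $D(\mu_k\|\nu_k)\le(\frac12+o(1))\Lambda_k+o(1)$ for $k=1,2$.
\end{theorem}

The second theorem is the main result. It gives one formula for all graphs that satisfy \eqref{degree}, with no assumption on the size of $\Lambda_k$.

\begin{theorem}\label{limit}
Assume \eqref{null} and \eqref{degree}, and let $k=1$ or $2$. Then, as $n\to\infty$,
\begin{equation}\label{tv}
\tv(\mu_k,\nu_k)=2\Phi\big(\tfrac12\sqrt{\Lambda_k}\big)-1+o(1).
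\end{equation}
In particular, the distance tends to $0$ if and only if $\Lambda_k\to0$, and to $1$ if and only if $\Lambda_k\to\infty$. Moreover, for fixed $\alpha\in(0,1)$ and $z_\alpha=\Phi^{-1}(1-\alpha)$,
\begin{equation}\label{size}
\sup\{\mu_k(\mathcal R):\ \nu_k(\mathcal R)\le\alpha\}=\Phi\big(\sqrt{\Lambda_k}-z_\alpha\big)+o(1).
\end{equation}
\end{theorem}

The sets $\mathcal R$ in \eqref{size} are the rejection regions that would have level $\alpha$ if the pairwise statistics were independent. Suppose that \eqref{degree} holds and $\Lambda_2\to0$. Then every such region based on two-sided $p$-values has actual size at most $\alpha+o(1)$. This covers Schott's and Mao's sums over $G$, maxima, scan statistics, multiple testing procedures, and any choice among them made from the same $p$-values. If $\Lambda_2\to1$ instead, some test of nominal level $0.05$ has limiting size about $0.26$.

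The third theorem shows that for $k=2$ condition \eqref{degree} is best possible apart from the logarithmic factor.

\begin{theorem}\label{sharp}
There are graphs with $p=O(n^2)$ and $d\le4n+1$ such that $\Lambda_2\to0$, while $\tv(\mu_2,\nu_2)=1$ under \eqref{null} for all $n\ge3$.
\end{theorem}

We have not optimized the power of the logarithm. Theorem~\ref{limit} does not cover graphs in which even a few vertices have degree of order $n$ or more.

\section{Examples}\label{examples}

Under \eqref{degree}, cycles with a chord may be left out of \eqref{Lambda} without changing \eqref{tv} or \eqref{size}; see \eqref{induced} below. This makes the formula easy to evaluate. Table~\ref{table} lists the leading terms, which come from counting triangles, $4$-cycles or $6$-cycles.

\begin{table}[h]
\centering\small
\caption{Leading terms of $\Lambda_1$ and $\Lambda_2$ under \eqref{degree}, as $p\to\infty$}\label{table}
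\vspace{4pt}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Pairs examined & $\Lambda_1$ & $\Lambda_2$\\
\hline
All pairs & $p^3/(6n)$ & $p^3/(3n^2)$\\
Band $|i-j|\le h$, with $2\le h=o(p)$ & $ph(h-1)/(2n)$ & $ph(h-1)/n^2$\\
Between two groups of sizes $a$ and $b$ & $\binom a2\binom b2/n^2$ & $4\binom a2\binom b2/n^4$\\
Neighbors in a $\sqrt p\times\sqrt p$ grid & $p/n^2$ & $4p/n^4$\\
Neighbors in a regular honeycomb patch & $p/(2n^4)$ & $8p/n^8$\\
Incidences in a projective plane of order $q$ & $q^6/(6n^4)$ & $8q^6/(3n^8)$\\
\hline
\end{tabular}
\end{table}

For all pairs and $k=1$, \eqref{tv} is the curve that R\'acz and Richey (2019) found for Wishart matrices. The lattices show how much the arrangement of the pairs matters. The squared correlations of adjacent pixels are asymptotically jointly independent exactly when $p=o(n^4)$. On a honeycomb the condition is $p=o(n^8)$, and the dependence is carried by hexagons.

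Theorem~\ref{entropy}(i) is also useful outside \eqref{degree}. Let $A$ be the adjacency matrix of $G$. Then $d^2\le\tr A^4$, and for $j\ge4$ there are at most $(\tr A^4)^{j/4}/(2j)$ cycles of length $j$. Hence there are absolute constants $c,C>0$ such that every graph with $\tr A^4\le cn^2$ satisfies
\[
D(\mu_1\|\nu_1)\le C\Big(\frac{\tr A^3}{n}+\frac{\tr A^4}{n^2}\Big).
\]

\section{Proofs}\label{proofs}

Put $m=n-1$. Under \eqref{null} we may write $r_{ij}=w_i\cdot w_j$, where $w_1,\dots,w_p$ are independent with the uniform law $\sigma$ on the unit sphere of $\mathbb R^m$. For a fixed unit vector $a$, the variable $a\cdot w_1$ has density
\[
f_m(y)=c_m(1-y^2)^{(m-3)/2},\qquad c_m=\frac{\Gamma(m/2)}{\sqrt\pi\,\Gamma((m-1)/2)}.
\]
Let $Y_{ij}=r_{ij}^k$ and let $F$ be its law. Conditioning on $w_v$ shows that the $Y_{vu}$, $u\ne v$, are independent for each $v$. We write $I(\cdot\,;\cdot)$ for mutual information. The letter $x$ denotes a further uniform vector, independent of everything else, and $c,C$ denote positive absolute constants.

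When \eqref{degree} is assumed, we take $n$ large and fix even integers $\ell=\ell_n$ with
\begin{equation}\label{ell}
\ell/\log(np)\to\infty,\qquad d\ell^8/n\to0 .
\end{equation}
The symbol $\tau$ then stands for any nonnegative quantity bounded by $(np)^Ce^{-c\ell}$. Its value may change from line to line, and it tends to zero.

\vspace{10pt}

\noindent{\bf Proof of Theorem~\ref{entropy}.}

Step 1 reduces the theorem to an inequality at a single vertex. Steps 2 and 3 prove that inequality for $k=1$, and Steps 4 to 8 prove it for $k=2$.

\vspace{6pt}

\textit{Step 1. A recursion along self-avoiding walks.}
For $S\subset V\subset\{1,\dots,p\}$, let $\F(V,S)$ be generated by the $Y_{ij}$ with $ij\in G$ and $i,j\in V$, together with the vectors $w_s$, $s\in S$. A \emph{state} is a triple $(V,S,v)$ with $v\in V\setminus S$. Given a state, let $B$ and $U$ be the sets of neighbors of $v$ in $S$ and in $V\setminus S$. Put
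\[
b=|B|,\qquad Y_B=(Y_{vs})_{s\in B},\qquad Y_U=(Y_{vu})_{u\in U},\qquad \F'=\F(V\setminus\{v\},S).
\]
Then $w_v$ is independent of $\F'$, and $\F(V,S)$ is generated by $\F'$, $Y_B$ and $Y_U$. Define
\[
K(V,S,v)=I(Y_U;\,w_v,\F'),\qquad M(V,S,v)=I\big((x\cdot w_v)^k;\,x,\F(V,S)\big).
\]
Adding the vertices in increasing order and using the chain rule, we get
\begin{equation}\label{chain1}
D(\mu_k\|\nu_k)\le\sum_{v=1}^pK(\{1,\dots,v\},\emptyset,v).
\end{equation}
Let $U_{<u}=\{u'\in U:u'<u\}$. The coordinates of $Y_U$ are independent, so $K=\sum_{u\in U}I(Y_{vu};w_v,\F',Y_{U_{<u}})$. Each term can only increase when the vectors $w_{u'}$, $u'\in U_{<u}$, are revealed. After this, $w_v$ plays the role of $x$. Therefore
\begin{equation}\label{chain2}
K(V,S,v)\le\sum_{u\in U}M(V\setminus\{v\},\,S\cup U_{<u},\,u).
\end{equation}

Suppose that, for some $0<\eta<1/d$ and $\tau_0\ge0$, every state satisfies
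\begin{equation}\label{onestep}
M\le\eta\,(b/2+K)+\tau_0 .
\end{equation}
We claim that
\begin{equation}\label{unrolled}
D(\mu_k\|\nu_k)\le\frac12\sum_\gamma\eta^{|\gamma|-2}\Big(1+\frac{|\gamma|\,d\eta}{1-d\eta}\Big)+\frac{pd\,\tau_0}{1-d\eta}.
\end{equation}
Apply \eqref{chain2} and \eqref{onestep} alternately to \eqref{chain1}. The process ends because $V$ shrinks. It produces self-avoiding walks $v_0,v_1,\dots,v_j$, $j\ge1$, with states $(V_i,S_i,v_i)$, where
\[
V_0=\{1,\dots,v_0\},\qquad S_0=\emptyset,\qquad v_{i+1}\in U_i,\qquad S_{i+1}=S_i\cup(U_i)_{<v_{i+1}}.
\]
Each walk contributes $\eta^{j-1}\tau_0$. There are at most $pd^j$ walks of length $j$, which gives the last term of \eqref{unrolled}.

Each walk also contributes $\eta^j/2$ for every neighbor $s$ of $v_j$ in $S_j$. Such an $s$ lies off the walk and belongs to $(U_i)_{<v_{i+1}}$ for exactly one $i<j$. Thus $\gamma=(v_i,\dots,v_j,s)$ is a cycle, and $j=|\gamma|-2+i$. Given $\gamma$ and $v_i$, the direction in which $\gamma$ is traversed is fixed by $s<v_{i+1}$. If $i=0$, then $v_0$ is the largest vertex of $\gamma$, so $\gamma$ arises at most once. For each $i\ge1$ it arises at most $|\gamma|d^i$ times. Summing over $i$ proves \eqref{unrolled}.

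\vspace{6pt}

\textit{Step 2. The entropy of a random projection.}
Let $g$ be a probability density with respect to the uniform law on the unit sphere of $\mathbb R^s$, $s\ge3$. Let $g_x$ be its average over the orthogonal maps that fix $x$. We show that
\begin{equation}\label{radon}
E_x\int g_x\log g_x\le\frac1{s-1}\int g\log g ,
\end{equation}
by the heat flow method of Carlen, Lieb and Loss (2004).

Let $g^t$ be the heat flow started from $g$. It commutes with the averaging, and de Bruijn's identity reads $\int g\log g=\int_0^\infty\!\int|\nabla g^t|^2/g^t\,dt$. At a point $w\ne\pm x$, let $\partial_x$ be the derivative along the unit tangent vector that points toward $x$. It commutes with the maps fixing $x$, so $|\nabla g^t_x|=|(\partial_xg^t)_x|$. By the Cauchy--Schwarz inequality,
\[
\int\frac{|\nabla g_x^t|^2}{g_x^t}\le\int\frac{(\partial_xg^t)^2}{g^t}.
\]
For fixed $w$ and uniform $x$, the tangent vector is uniform in a space of dimension $s-1$. Hence $E_x(\partial_xg^t)^2=|\nabla g^t|^2/(s-1)$, and integration in $t$ gives \eqref{radon}.

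\vspace{6pt}

\textit{Step 3. Proof of part (i).}
Let $k=1$, fix a state and write $w=w_v$. By the chain rule $M=M_1+M_2$, where
\[
M_1=I(x\cdot w;\,x,\F',Y_B),\qquad M_2=I(x\cdot w;\,Y_U\mid x,\F',Y_B).
\]
Let $\Pi$ be the projection onto the span of the $w_s$, $s\in B$. Given $\F'$ and $Y_B$, the vector $\Pi w$ is known, and
\[
x\cdot w=x\cdot\Pi w+\sqrt{(1-|\Pi x|^2)(1-|\Pi w|^2)}\ \hat x\cdot\hat w ,
\]
where $\hat x,\hat w$ are independent uniform unit vectors in a space of dimension $m-b$. We may assume $K<\infty$. Applying \eqref{radon} to the conditional density of $\hat w$ given $\F'$, $Y_B$ and $Y_U$, we obtain
\[
M_2\le\frac{I(w;Y_U\mid\F',Y_B)}{m-b-1}\le\frac{K}{m-b-1}.
\]

Let $H(s)$ be the differential entropy of $f_s$. With $\psi$ the digamma function, put
\[
a(s)=\psi\Big(\frac s2\Big)-\psi\Big(\frac{s-1}2\Big)=\int_0^\infty\frac{2e^{-(s-1)t}}{1+e^{-t}}\,dt .
\]
Both $\log(1-|\Pi x|^2)$ and $\log(1-|\Pi w|^2)$ have mean $\psi(\frac{m-b}2)-\psi(\frac m2)$. Therefore
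\[
M_1=\sum_{s=m-b+1}^m\big[H(s)-H(s-1)+a(s)\big].
\]
From $1\le2/(1+e^{-t})\le e^{t/2}$ we get $a(s)\le1/(s-\frac32)$ and $a'(s)\le-(s-1)^{-2}$. Also $H(s)=-\log c_s+\frac{s-3}2a(s)$, so $H'(s)=\frac{s-3}2a'(s)$. For $s\ge6$ the summand is thus at most
\[
\frac1{s-3/2}-\frac{s-3}{2(s-1)^2}\le\frac1{2(s-4)},
\]
as one sees by expanding in powers of $1/(s-1)$. Here $s\ge n-d\ge6$. Hence \eqref{onestep} holds with $\eta=1/(n-d-4)$ and $\tau_0=0$, and \eqref{unrolled} becomes \eqref{explicit}.

\vspace{6pt}

For $k=2$ we need $\eta$ close to $1/N_2$, which is of order $n^{-2}$ and cannot come from \eqref{radon}. We show that the relevant densities are close to one, and then use a contraction in $L^2$. From now on \eqref{degree} is assumed.

\vspace{6pt}

\textit{Step 4. Spherical harmonics.}
Let $Q_j$ be the orthogonal polynomials for $f_m$, with $Q_j(1)=1$. Let $N_j$ be the dimension of the space of spherical harmonics of degree $j$. It increases with $j$, and $N_1,N_2$ are as in \eqref{Lambda}. We use three known facts. For unit vectors $a,a'$,
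\begin{equation}\label{funk}
E\,Q_i(a\cdot x)Q_j(x\cdot a')=\mathbf 1_{\{i=j\}}\,Q_j(a\cdot a')/N_j .
\end{equation}
If $\xi$ has density $f_{m-1}$, then $Q_j(q)=E(q+\mathrm{i}\sqrt{1-q^2}\,\xi)^j$, and so
\begin{equation}\label{laplace}
|Q_j(q)|\le E_\xi\,\zeta^j,\qquad\mbox{where }\zeta\ge0\mbox{ and }1-\zeta^2=(1-q^2)(1-\xi^2).
\end{equation}
For both facts see Atkinson and Han (2012, Chapter 2). Third, by Beckner (1992), a spherical harmonic $g$ of degree $j$ satisfies
\begin{equation}\label{hyper}
\|g\|_s\le(s-1)^{j/2}\|g\|_2\qquad(s\ge2).
\end{equation}

In the rest of this proof, sums over degrees $j$ run over even $j$, and $y$ is an independent variable with density $f_m$. Put $\kappa=\sum_{j\ge0}Q_j$. By \eqref{laplace},
\[
\sum_{j\ge0}|Q_j(q)|\le\bar\kappa(q):=\frac{m-3}{m-4}\cdot\frac1{1-q^2}.
\]
For a probability measure $\pi$ on the sphere define
\[
e_j(\pi)=\iint Q_j(w\cdot\tilde w)\,\pi(dw)\pi(d\tilde w),\qquad \En(\pi)=\sum_{j\ge2}e_j(\pi).
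\]
By \eqref{funk}, each $e_j$ is nonnegative and convex. If $\En(\pi)<\infty$ and $w$ has law $\pi$, then for almost every $x$ the law of $(x\cdot w)^2$ has a density with respect to $F$. Its value at $y^2$ is
\begin{equation}\label{rho}
\rho^\pi=1+\sum_{j\ge2}\rho_j,\qquad \rho_j=N_jQ_j(y)\int Q_j(x\cdot w)\,\pi(dw).
\end{equation}
The terms are orthogonal and $E_{x,y}\,\rho_j^2=e_j(\pi)$. Hence $E_{x,y}(\rho^\pi-1)^2=\En(\pi)$.

Whenever $L$ is a conditional density of $t$ variables with respect to $F^{\otimes t}$, the symbols $P_0$ and $E_0$ refer to the law in which those variables are drawn from $F^{\otimes t}$, independently of the conditioning variables. Thus $dP=L\,dP_0$.

\vspace{6pt}

\textit{Step 5. One more squared correlation is nearly independent of the data.}
Let $w,w_1,\dots,w_t$ be independent and uniform, with $t\le m/8$. Let $L_t$ be the conditional density of $((w\cdot w_i)^2)_{i\le t}$ given $(w_i)_{i\le t}$. Let $\pi_t$ be the conditional law of $w$ given both families. Let $q$ be the inner product of two conditionally independent draws from $\pi_t$, and define $\zeta$ from $q$ as in \eqref{laplace}. For even $a\ge0$, Parseval's identity in $L^2(F^{\otimes t})$ and \eqref{funk} give
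\begin{equation}\label{parseval}
E[L_t\,q^a]=E_0\Big|L_t\int w^{\otimes a}\,\pi_t(dw)\Big|^2=\sum_{j_1,\dots,j_t}E\Big[y^a\prod_{i=1}^tQ_{j_i}(y)\Big]=E[y^a\kappa(y)^t].
\end{equation}
Expand $(1-q^2)^{-m/4}$ in powers of $q^2$. Since $E[1/L_t]\le1$, the Cauchy--Schwarz inequality yields
\[
\big(E(1-q^2)^{-m/8}\big)^2\le E\big[(1-y^2)^{-m/4}\bar\kappa(y)^t\big]\le C\,E(1-y^2)^{-3m/8}=C\,\frac{c_m}{c_{m/4}}\le C.
\]
Also $E(1-\xi^2)^{-m/8}\le C$. It follows that
\begin{equation}\label{zeta}
E(1-\zeta^2)^{-m/8}\le C,\qquad\mbox{and hence}\qquad\|\zeta\|_s\le C\sqrt{s/m}\quad(s\ge1).
\end{equation}

Take $\pi=\pi_t$ in \eqref{rho}. Apply \eqref{hyper} in $x$ and in $y$, and then use \eqref{laplace} and \eqref{zeta}. With norms taken over all the randomness,
\[
\|\rho_j\|_\ell\le\ell^{\,j}\big(E\,e_j(\pi_t)^{\ell/2}\big)^{1/\ell}\le\ell^{\,j}\,\|\zeta\|_{j\ell/2}^{j/2}\le(Cj\ell^5/m)^{j/4}.
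\]
Since $\ell^6/m\to0$, the sum $X=\sum_{2\le j\le\ell}\rho_j$ satisfies $\|X\|_\ell\le\delta/e$, where $\delta=C_0\ell^{5/2}m^{-1/2}$ and $C_0\ge1$ is an absolute constant. Thus $E[X^2;|X|>\delta]\le e^{-\ell}$. The rest of the series has second moment at most $E[\zeta^\ell/(1-\zeta^2)]\le\tau$. So $\rho=\rho^{\pi_t}$ satisfies
\begin{equation}\label{apriori}
E(|\rho-1|-\delta)_+^2\le\tau .
\end{equation}

Now let $\pi$ be the conditional law of $w_v$ given $\F(V,S)$, for any state. If all vectors other than $w_v$ are also revealed, the conditional law becomes a copy of $\pi_t$, with $t=|B|+|U|\le d$. The map $\pi\mapsto\rho^\pi$ is affine. By Jensen's inequality, \eqref{apriori} therefore holds for $\rho=\rho^\pi$ as well.

\vspace{6pt}

\textit{Step 6. Composition.}
The argument of this step is that of Dwork, Rothblum and Vadhan (2010). Put $\eps=3\sqrt{d\ell}\,\delta$. By \eqref{ell},
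\begin{equation}\label{eps}
\ell\eps\to0,\qquad \delta\le\eps,\qquad d/m\le\eps .
\end{equation}
Consider a sequence of random vectors $X_0,Y_1,X_1,\dots,X_{t-1},Y_t$ with $t\le d$. Suppose that each $Y_i$, given all its predecessors, has a density $\rho^{(i)}$ with respect to $F$, and that $E\int(|\rho^{(i)}-1|-\delta)_+\,dF\le\tau$. We claim that the conditional density $L$ of $(Y_1,\dots,Y_t)$ given $X_0$ satisfies
\begin{equation}\label{composition}
E_0(|L-1|-\eps)_+\le\tau .
\end{equation}

Extend $P_0$ to the whole sequence by drawing each $Y_i$ from $F$ and each $X_i$ from a fixed version of its original conditional law. The original law has density $R=\prod_i\rho^{(i)}(Y_i)$ with respect to $P_0$. Let $g_i$ be $\rho^{(i)}-1$ truncated to $[-\delta,\delta]$ and then centered under $F$, so that $|g_i|\le2\delta$. Put $\tilde R=\prod_i(1+g_i(Y_i))$. Replacing the factors one at a time gives
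\[
E_0|R-\tilde R|\le\sum_iE\int|\rho^{(i)}-1-g_i|\,dF\le\tau .
\]
Under $P_0$ the $g_i(Y_i)$ are martingale differences. By Azuma's inequality, their sum exceeds $\eps/3$ in absolute value with probability at most $2e^{-\ell/8}$. This sum differs from $\log\tilde R$ by at most $4d\delta^2=o(\eps)$. Also $E_0\tilde R^2\le(1+4\delta^2)^d\le C$. Hence $E_0(|\tilde R-1|-\eps)_+\le\tau$, and the same holds for $R$. Since $L=E_0[R\mid X_0,Y_1,\dots,Y_t]$, Jensen's inequality proves \eqref{composition}.

\vspace{6pt}

\textit{Step 7. The contribution of the revealed neighbors.}
Let $1\le b\le d$. We prove two estimates. The first is
\begin{equation}\label{base}
E\min(\En(\pi_b),1)\le(1+C\eps)\,b/N_2+\tau .
\end{equation}
By \eqref{apriori}, Step 6 applies to $L_b$, with $X_0=(w_i)_{i\le b}$ and the other $X_i$ constant. Hence $P(L_b<1-2\eps)\le P_0(L_b<1-2\eps)\le\tau$, and it is enough to bound $E[L_b\,\En(\pi_b)]$. Taking $w_{b+1}=x$ gives $L_{b+1}=L_b\,\rho^{\pi_b}$. Write $\kappa=\kappa(y)$ and $\bar\kappa=\bar\kappa(y)$, and note that $E\kappa=1$. By \eqref{parseval} with $a=0$,
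\begin{align*}
E[L_b\,\En(\pi_b)]&=E_0L_{b+1}^2-E_0L_b^2=E[(\kappa^b-1)(\kappa-1)]\le b\,E[(\kappa-1)^2\bar\kappa^{\,b}]\\
&\le b\,E(\kappa-1)^2+b^2E[(\bar\kappa-1)^3\bar\kappa^{\,b}].
\end{align*}
The last expectation is at most $Cm^{-3}$, by the formulas for $\bar\kappa$ and $f_m$. By orthogonality and \eqref{laplace},
\[
E(\kappa-1)^2=N_2^{-1}+E\Big(\sum_{j\ge4}Q_j(y)\Big)^2\le N_2^{-1}+Cm^{-4}.
\]
Together with \eqref{eps}, this proves \eqref{base}.

The second estimate is that every probability measure $\pi^*\le2\pi_b$ satisfies
\begin{equation}\label{dominated}
\En(\pi^*)\le8\,\En(\pi_b)+\Xi,\qquad\mbox{where }E\,\Xi\le Cb/m^2
\end{equation}
and $\Xi\ge0$ does not depend on $\pi^*$. By \eqref{laplace}, $\sum_{j\ge4}e_j(\pi^*)$ is at most four times the conditional mean of $\zeta^4/(1-\zeta^2)$. By \eqref{zeta}, this bound has expectation at most $C/m^2$.

It remains to treat $j=2$. Let $\Sigma^*$ and $\Sigma$ be the means of $m\,ww'$ under $\pi^*$ and $\pi_b$. With $\|\cdot\|$ the Frobenius norm,
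\[
m(m-1)\,e_2(\pi^*)=\|\Sigma^*-\mathbf I\|^2=\|\Sigma^*\|^2-m,
\]
and likewise for $\Sigma$. Split both matrices into blocks along the span of $w_1,\dots,w_b$ (index 1) and its orthogonal complement (index 2). Then $0\preceq\Sigma^*\preceq2\Sigma$ and $E\tr\Sigma_{11}=b$. The measure $\pi_b$ is invariant under orthogonal maps of the complement, so $\Sigma_{22}\preceq2\mathbf I$. Consequently
\[
\|\Sigma^*_{11}\|^2\le8\|\Sigma-\mathbf I\|^2+8b,\qquad
\|\Sigma^*_{12}\|^2\le\|\Sigma_{22}^*\|_{\rm op}\tr\Sigma^*_{11}\le8\tr\Sigma_{11}.
\]
Let $A$ be a symmetric matrix on the complement with $\tr A=0$ and $\|A\|=1$. Then
\[
(\tr A\Sigma_{22}^*)^2\le2m^2\int(w'Aw)^2\,\pi_b(dw)\le\frac{4m^2}{(m-b)^2}\le16 .
\]
Since $\tr\Sigma^*_{22}\le m$, we get $\|\Sigma^*_{22}\|^2\le16+m^2/(m-b)\le16+m+2b$. Adding the blocks proves \eqref{dominated}.

\vspace{6pt}

\textit{Step 8. Inequality \eqref{onestep} for $k=2$.}
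Fix a state. Let $L$ be the conditional density of $Y_U$ given $w_v$ and $\F'$. Apply Step 6 with $X_0$ generating $(w_v,\F')$, $Y_i=Y_{vu_i}$ and $X_i=w_{u_i}$, where $u_1<u_2<\cdots$ are the elements of $U$. Its hypothesis follows from \eqref{apriori} for the states on the right of \eqref{chain2}. So $L$ satisfies \eqref{composition}.

Let $h$ be $L-1$ truncated to $[-\eps,\eps]$, and put $\Psi(z)=(1+z)\log(1+z)-z$. We have $K=E_0\Psi(L-1)$ and $\Psi(L-1)\ge\Psi(h)\ge h^2/(2+2\eps)$. Thus
\begin{equation}\label{h}
E_0|L-1-h|\le\tau,\qquad E_0h^2\le2(1+\eps)K .
\end{equation}

The conditional law of $w_v$ given $\F'$ and $Y_B$ is a copy of $\pi_b$, with $\pi_0=\sigma$. Given $Y_U$ as well, it becomes $\pi=L\pi_b/\int L\,d\pi_b$. Define
\[
\tilde\pi=\frac{(1+h)\pi_b}{\int(1+h)\,d\pi_b}=(1+g)\pi_b,\qquad\mbox{so that }|g|\le3\eps .
\]
The data $(\F',Y_B,Y_U)$ have density $\int L\,d\pi_b$ with respect to their law under $P_0$. Therefore the total mass of $|\pi-\tilde\pi|$ has expectation at most $2E_0|L-1-h|\le\tau$, and so does $|\rho^\pi-\rho^{\tilde\pi}|$.

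Now $M=E\Psi(\rho^\pi-1)$. For $|z|\le2\delta$ we have $\Psi(z)\le(\frac12+\delta)z^2$, and otherwise $\Psi(z)\le z^2\le4(|z|-\delta)_+^2$. The function $\min(z^2,1)$ is Lipschitz. Using \eqref{apriori}, then replacing $\pi$ by $\tilde\pi$ and $P$ by $P_0$, we find
\begin{equation}\label{Mbound}
M\le(\tfrac12+\delta)\,E\min\big((\rho^\pi-1)^2,1\big)+\tau\le(\tfrac12+C\eps)\,E_0\min(\En(\tilde\pi),1)+\tau .
\end{equation}

Suppose $b=0$. Let $g_j$ be the component of $g$ in the spherical harmonics of degree $j$. Then
\[
\En(\tilde\pi)=\sum_{j\ge2}\frac{\|g_j\|_2^2}{N_j}\le\frac{\int h^2\,d\sigma}{(1-\eps)^2N_2}.
\]
By \eqref{h} and \eqref{Mbound}, $M\le(1+C\eps)K/N_2+\tau$.

Suppose $b\ge1$. Then $\tilde\pi=(1-3\eps)\pi_b+3\eps\pi^*$, where $\pi^*=(1+g/(3\eps))\pi_b\le2\pi_b$ is a probability measure. Convexity and \eqref{dominated} give $\En(\tilde\pi)\le(1+24\eps)\En(\pi_b)+3\eps\,\Xi$. The joint law of $w_v$ and $\F'$ is the same under $P_0$ as under $P$. So \eqref{base} and \eqref{Mbound} give $M\le(1+C\eps)b/(2N_2)+\tau$.

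\vspace{6pt}

\textit{Step 9. Proof of part (ii).}
By Steps 3 and 8, \eqref{onestep} holds for $k=1,2$ with $\eta=(1+C\eps)/N_k$ and $\tau_0=\tau$. Insert these values in \eqref{unrolled}. By \eqref{eps}, the cycles of length at most $\ell$ contribute at most $(\frac12+o(1))\Lambda_k$. There are at most $pd^{j-1}$ cycles of length $j$, and $d\eta\to0$, so the longer cycles contribute at most $\tau$. This proves the theorem. \hfill$\blacksquare$

\vspace{10pt}

\noindent{\bf Proof of Theorem~\ref{limit}.}

We drop the subscript $k$ from $\mu,\nu,N$ and $\Lambda$. We construct a statistic that accounts for all the relative entropy allowed by Theorem~\ref{entropy}, and this identifies the limit of the likelihood ratio.

\vspace{6pt}

\textit{Step 1. Chordless cycles.}
Put $\lambda_\gamma=N^{2-|\gamma|}$ and $\theta=2d/N$. By \eqref{ell}, $\ell^4\theta\to0$. For two given vertices, the paths $\omega$ of length at least two that join them satisfy
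\begin{equation}\label{paths}
\sum_\omega N^{1-|\omega|}\le\sum_{j\ge1}(d/N)^j\le\theta .
\end{equation}
Let $\mathcal C$ be the set of chordless cycles of length at most $\ell$, and put $\Lambda'=\sum_{\gamma\in\mathcal C}\lambda_\gamma$. A cycle with a chord is obtained from a shorter cycle by replacing one edge with such a path $\omega$, which multiplies the weight by $N^{1-|\omega|}$. Cycles longer than $\ell$ have total weight at most $\tau$. Therefore
\begin{equation}\label{induced}
(1-\ell\theta)\Lambda-\tau\le\Lambda'\le\Lambda .
\end{equation}

\vspace{6pt}

\textit{Step 2. The cycle statistic.}
Let $\phi=\sqrt N\,Q_k$. Then $\phi(r_{ij})$ is a function of $Y_{ij}$ with mean zero and variance one. By \eqref{hyper}, its fourth moment is at most $81$. Put
\[
\phi_\gamma=\prod_{ij\in\gamma}\phi(r_{ij}),\qquad Z=\sum_{\gamma\in\mathcal C}\sqrt{\lambda_\gamma}\,\phi_\gamma .
\]
We claim that
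\begin{equation}\label{moments}
E_\nu Z=0,\qquad\Var_\nu Z=\Lambda',\qquad E_\mu Z=\Lambda',\qquad\Var_\mu Z\le C\Lambda' .
\end{equation}
The first two statements hold because the $\phi_\gamma$ are centered and orthonormal under $\nu$. Under $\mu$, by \eqref{funk}, integrating out a vertex that lies on exactly two edges merges those edges and produces a factor $N^{-1/2}$. Hence $E_\mu\phi_\gamma=\sqrt{\lambda_\gamma}$, which gives the third.

If $\gamma$ and $\gamma'$ share at most one vertex, then $\phi_\gamma$ and $\phi_{\gamma'}$ are independent under $\mu$, by rotation invariance. Suppose that they share $s\ge2$ vertices. Integrating out the other vertices leaves the factor $N^{s-(|\gamma|+|\gamma'|)/2}$ and two cyclic products of length $s$. Let $T$ be the symmetric Markov operator on the sphere with kernel $\phi(a\cdot a')^2$. Each of the two products has second moment $\tr T^s\le\tr T^2\le81$. The Cauchy--Schwarz inequality gives
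\[
\Var_\mu Z\le81\sum_{\gamma\in\mathcal C}\lambda_\gamma\sum_{\gamma'\in\mathcal C:\ s\ge2}N^{s-|\gamma'|}.
\]
Cut $\gamma'\ne\gamma$ at the shared vertices. Since $\gamma$ has no chord, the pieces are edges of $\gamma$ and $t\ge1$ paths $\omega_i$ of length at least two, and $N^{s-|\gamma'|}=\prod_iN^{1-|\omega_i|}$. Given the paths, there are at most two choices for the edges of $\gamma$, because every degree in $\gamma'$ is even. By \eqref{paths}, the inner sum is at most $1+2\sum_{t\ge1}(\ell^2\theta)^t\le2$. This proves \eqref{moments}.

\vspace{6pt}

\textit{Step 3. If $\Lambda\to\lambda\in(0,\infty)$, then $Z$ converges in distribution to $N(0,\lambda)$ under $\nu$.}
Order the edges, and let $X_e$ be the part of $Z$ that comes from cycles with last edge $e$. Under $\nu$ these are martingale differences. By McLeish (1974, Theorem 2.3), it suffices to show that $\sum_eE_\nu X_e^4\to0$ and that $\sum_eX_e^2\to\lambda$ in probability. The latter sum has mean $\Lambda'\to\lambda$.

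Call four cycles \emph{linked} if they cannot be split into two nonempty groups with no common edge. Expanding the powers shows that $\sum_eE_\nu X_e^4$ and $\Var_\nu(\sum_eX_e^2)$ are both at most
\[
\Delta=\sum_{\gamma_1,\dots,\gamma_4\in\mathcal C\ {\rm linked}}\ \Big|E_\nu\prod_{i=1}^4\sqrt{\lambda_{\gamma_i}}\,\phi_{\gamma_i}\Big| .
\]
The union $J$ of four linked cycles is $2$-connected and has at most $4\ell$ vertices. Let $|J|$ be its number of edges and $j$ the dimension of its cycle space. At most $16^j$ quadruples have union $J$. A term of $\Delta$ vanishes unless every edge of $J$ is used at least twice. In that case it is at most
\[
N^{4-|J|}(81/N)^{u/2},\qquad\mbox{where }u=\sum_i|\gamma_i|-2|J|\ge0 .
\]

If $j=1$, the four cycles coincide and $u\ge6$. These terms add up to at most $C\Lambda/N$.

If $j\ge2$, then $J$ is built from $\gamma_1$ by attaching $j-1$ paths in turn, each joining two distinct vertices already present. The first path has length at least two, because $\gamma_1$ has no chord. By \eqref{paths}, the possible unions with a given $j$ satisfy
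\[
\sum_JN^{j+1-|J|}\le\Lambda\,\ell^2\theta\,(32\ell^2)^{j-2}.
\]
When $j=2$, $J$ consists of three paths with common ends. The four cycles use these paths eight times in all, so $u\ge2$, and the contribution is at most $C\Lambda\ell^2\theta$. The terms with $j\ge3$ contribute at most
\[
\Lambda\ell^2\theta\sum_{j\ge3}16^j(32\ell^2)^{j-2}N^{3-j}\le C\Lambda\ell^4\theta .
\]
Hence $\Delta\to0$, as required.

\vspace{6pt}

\textit{Step 4. Conclusion.}
By passing to subsequences we may assume that $\Lambda\to\lambda\in[0,\infty]$. If $\lambda=0$, Theorem~\ref{entropy}(ii) and Pinsker's inequality give $\tv(\mu,\nu)\to0$. If $\lambda=\infty$, then by \eqref{induced}, \eqref{moments} and Chebyshev's inequality, the probability of $\{Z>\Lambda'/2\}$ tends to zero under $\nu$ and to one under $\mu$. Since $\nu$ has no atoms, \eqref{tv} and \eqref{size} follow in both cases.

Let $0<\lambda<\infty$, and let $W$ have the $N(0,\lambda)$ distribution. Write $Z_a$ and $W_a$ for the truncations to $[-a,a]$, and define $\nu^a$ by $d\nu^a/d\nu=e^{Z_a}/E_\nu e^{Z_a}$. Then
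\[
D(\mu\|\nu^a)=D(\mu\|\nu)-E_\mu Z_a+\log E_\nu e^{Z_a},
\]
and $E_\mu Z_a\ge\Lambda'-E_\mu Z^2/a$. By Theorem~\ref{entropy}(ii), \eqref{moments} and Step 3,
\[
\limsup_{n\to\infty}D(\mu\|\nu^a)\le\frac\lambda2-\lambda+\frac{C\lambda+\lambda^2}{a}+\log Ee^{W_a}.
\]
The right side tends to zero as $a\to\infty$. By Pinsker's inequality, $R=d\mu/d\nu$ therefore satisfies
\[
\lim_{a\to\infty}\limsup_{n\to\infty}E_\nu\Big|R-\frac{e^{Z_a}}{E_\nu e^{Z_a}}\Big|=0 .
\]
With Step 3, this shows that $R$ converges in distribution to $e^{W-\lambda/2}$ under $\nu$. Thus
\[
\tv(\mu,\nu)=E_\nu(1-R)_+\to E(1-e^{W-\lambda/2})_+=2\Phi(\sqrt\lambda/2)-1 .
\]
By the Neyman--Pearson lemma, the supremum in \eqref{size} equals
\[
\min_{0\le t\le1/\alpha}\big\{t\alpha+1-E_\nu\min(R,t)\big\}.
\]
The expression in braces converges uniformly in $t$. The limit of the minimum is the power of the best level $\alpha$ test of $N(0,\lambda)$ against $N(\lambda,\lambda)$, which is $\Phi(\sqrt\lambda-z_\alpha)$. \hfill$\blacksquare$

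\vspace{10pt}

\noindent{\bf Proof of Theorem~\ref{sharp}.}

Choose a prime $q$ with $2n\le q\le4n$, and let $G$ be the incidence graph of the points and lines of the projective plane of order $q$. It has $p=2(q^2+q+1)$ vertices, is regular of degree $d=q+1$, and has no cycle of length less than six. Hence
\[
\Lambda_2\le\sum_{j\ge6}pd^{j-1}N_2^{2-j}=O(1/n).
\]
The graph has more than $pn$ edges. The vector $(r_{ij}^2)_{ij\in G}$ is a smooth function on a product of spheres of total dimension $p(n-2)$, so $\mu_2$ is concentrated on a set of Lebesgue measure zero. Since $\nu_2$ has a density, $\tv(\mu_2,\nu_2)=1$. \hfill$\blacksquare$

\section*{References}

{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Abbe, E. and Boix-Adser\`a, E. (2020). An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.} 30.
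\item Arenaza, B., Samengo, I. and Risau-Gusman, S. (2026). A partial correlation spike-and-slab estimator for sparse Gaussian graphical models. arXiv:2611.41577.
\item Atkinson, K. and Han, W. (2012). \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer.
\item Banerjee, D. (2018). Contiguity and non-reconstruction results for planted partition models: the dense case. \emph{Electron. J. Probab.} 23.
\item Bangachev, K. and Bresler, G. (2023). Random algebraic graphs and their convergence to Erd\H{o}s--R\'enyi. arXiv preprint.
\item Beckner, W. (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. \emph{Proc. Natl. Acad. Sci. USA} 89.
\item Brennan, M., Bresler, G. and Huang, B. (2021). De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. arXiv preprint.
\item Brennan, M., Bresler, G. and Nagaraj, D. (2020). Phase transitions for detecting latent geometry in random graphs. \emph{Probab. Theory Related Fields} 178.
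\item Bubeck, S., Ding, J., Eldan, R. and R\'acz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} 49.
\item Bubeck, S. and Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. \emph{Int. Math. Res. Not.}
\item Carlen, E. A., Lieb, E. H. and Loss, M. (2004). A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. \emph{J. Geom. Anal.} 14.
\item Chang, S. and Qi, Y. (2017). On tests for complete independence of normal random vectors. arXiv preprint.
\item Dwork, C., Rothblum, G. N. and Vadhan, S. (2010). Boosting and differential privacy. \emph{Proc. 51st FOCS}.
\item Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.} 4.
\item Jiang, T. (2004). The asymptotic distributions of the largest entries of sample correlation matrices. \emph{Ann. Appl. Probab.} 14.
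\item Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. \emph{J. Theoret. Probab.} 28.
\item Liu, S., Mohanty, S., Schramm, T. and Yang, E. (2022). Testing thresholds for high-dimensional sparse random geometric graphs. \emph{Proc. 54th STOC}.
\item Mao, G. (2014). A new test of independence for high-dimensional data. \emph{Statist. Probab. Lett.} 93.
\item McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} 2.
\item Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.} 2.
\item R\'acz, M. Z. and Richey, J. (2019). A smooth transition from Wishart to GOE. \emph{J. Theoret. Probab.} 32.
\item Schott, J. R. (2005). Testing for complete independence in high dimensions. \emph{Biometrika} 92.
\item Weitz, D. (2006). Counting independent sets up to the tree threshold. \emph{Proc. 38th STOC}.
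\item Zhao, P. and Ma, H. (2026). Adaptive L-tests for high dimensional independence. arXiv:2601.19688.
\end{list}
}

\end{document}
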